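# The Optimal Information Rate of Linear Regression Designs Is Uncomputable for I.I.D. Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Bayesian optimal experimental design reaches high-dimensional problems by maximizing lower bounds on the expected information gain (EIG). We ask whether the limit of what such methods can achieve can itself be determined. We study linear regression with $p$ i.i.d. scalar coefficients, Gaussian noise of known variance, and $\delta p$ design rows of Euclidean norm at most one. As $p$ grows, the optimal EIG per coefficient converges to a rate. Contrastive bounds approach this rate from below, and for $\delta\ge1$ it is a one-dimensional mutual information. We prove that there are fixed ratios $\delta<1$, arbitrarily close to one, for which no algorithm computes the rate to arbitrary accuracy from a finite description of the prior. This holds at every positive rational noise variance, both for strongly log-concave priors close to the Gaussian and for finitely supported priors. The proof combines a dimension-free expansion of the EIG with the undecidability theorem of Bowen, Chapman and Vidick for tailored non-local games.

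## 1 INTRODUCTION

An experimenter who has optimized a design would like to know how much better another design could have been. Bayesian optimal experimental design (BOED) makes this question precise by scoring each design by its expected information gain (EIG) (Lindley, 1956; Chaloner and Verdinelli, 1995).

Foster et al. (2020) showed that the search for a good design can be run as a single stochastic gradient ascent on a variational lower bound. Their largest example is a linear regression with independent non-Gaussian coefficients, in which this approach roughly doubles the EIG found by gradient-free search. They assess the resulting designs by pairing lower and upper bounds. Such a pair locates the EIG of one design, but it does not say how much information the best design would gather, or how that amount scales with the dimension.

For regression it is natural to hope for a formula. The prior is specified by one distribution on the real line, the model is linear, and the noise is Gaussian. Formulas for the EIG per coefficient are known for optimal designs under Gaussian priors, and for random designs under non-Gaussian priors. Failing a formula, one might hope for a computable sequence of upper bounds that descends to meet the lower bounds.

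We show that in general neither exists. Let $R(P,\delta)$ be the limiting optimal EIG per coefficient when the coefficients are i.i.d. from $P$, the noise variance is known, the design rows have Euclidean norm at most one, and there are $\delta$ observations per coefficient. For certain fixed $\delta<1$, the map $P\mapsto R(P,\delta)$ is uncomputable. More precisely, for finitely described priors, every true inequality $R(P,\delta)>r$ can be verified by exhibiting a design, whereas no algorithm verifies exactly the true inequalities $R(P,\delta)<r$.

The result holds even for priors under which every posterior is strongly log-concave, so it does not come from multimodal inference. Near the Gaussian, we show that choosing a design amounts to minimizing an energy over orthogonal projections, with a potential given by the squared Hermite coefficients of the prior. This energy sees only the histogram of the entries of the projection. Most of our work goes into showing that a histogram, together with the spectral constraint, can force a matrix to encode a computation.

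The theorem concerns arbitrary accuracy and unbounded dimension. It does not rule out coarse approximations, and it makes no claim about any one familiar prior, such as the Laplace.

## 2 BACKGROUND

### 2.1 Bayesian optimal design for regression

Fix a rational noise variance $\sigma^2>0$. For a prior $P$ on $\mathbb R$ with finite variance, we consider
$$
y=\xi\theta+\sigma z,\qquad \theta\sim P^{\otimes p},\quad z\sim N(0,I_n).
$$
The design $\xi$ lies in the set $\Xi_{n,p}$ of $n\times p$ matrices whose rows have Euclidean norm at most one. Its EIG is the mutual information $I(\xi)=\mathrm{MI}(\theta;y)$. For rational $\delta>0$ we define
$$
I^*(n,p)=\sup_{\xi\in\Xi_{n,p}}I(\xi),\qquad R(P,\delta)=\sup_{p}\frac{I^*(\delta p,p)}{p},
$$
and call $R$ the **optimal information rate**. Whenever we write $I^*(\delta p,p)$ or $\Xi_{\delta p,p}$, we take $\delta p$ to be an integer.

Algorithms need finite inputs, so we use two classes of priors.

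- $\mathcal P_{\rm fin}$ consists of finitely supported priors with rational atoms and masses.
- $\mathcal P_{\rm lc}$ consists of priors with density $(1+h)\gamma$, where $\gamma$ is the standard normal density,
$$
h=\chi'''/\gamma,\qquad \chi(x)=(b^2-x^2)_+^6\,u(x),\tag{1}
$$
$b$ is a positive integer, $u$ is a rational polynomial, and $\|h\|_{C^2}\le1/8$. Here $\|h\|_{C^2}$ is the largest of the sup norms of $h,h',h''$.

Integration by parts shows that $h$ is orthogonal to $1,x,x^2$ in $L^2(\gamma)$. Priors in $\mathcal P_{\rm lc}$ therefore have mean zero and variance one. Their negative log-densities have second derivative in $[1/2,3/2]$.

### 2.2 Bounding expected information gain

Variational bounds on the EIG were developed by Barber and Agakov (2003) and Foster et al. (2019, 2020). We use the prior contrastive estimation (PCE) bound
$$
I_{PCE}(\xi,L)=\mathbb E\left[\log\frac{p(y|\theta^{0},\xi)}{\frac1{L+1}\sum_{\ell=0}^Lp(y|\theta^{\ell},\xi)}\right],
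$$
where $\theta^0$ generates $y$ and $\theta^1,\dots,\theta^L$ are independent prior samples. It is the case of adaptive contrastive estimation (ACE) in which the inference network is the prior. Both bounds are at most $I(\xi)$ (Foster et al., 2020, Theorem 1).

### 2.3 Limits of design optimization

Information-maximizing linear measurements of non-Gaussian signals were studied by Chang et al. (2009) and Carson et al. (2012). Under suitable hypotheses, the limiting EIG is known for Gaussian random designs (Reeves and Pfister, 2016; Barbier et al., 2016) and for rotationally invariant designs at high temperature (Li et al., 2022). Those results do not optimize over all designs. The closest formulation to ours is that of Wu and Verdú (2012). They define the best asymptotic squared error of a linear encoder for an i.i.d. source and note that no general formula is known. We study the corresponding question for information.

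Hardness results in design usually concern selection from a given finite list, as in maximum entropy sampling (Ko et al., 1995). Undecidability in a large-system limit is known for the spectral gap (Cubitt et al., 2015). Recent preprints establish uncomputability for quantum capacity (arXiv:2612.19998) and Gaussian network capacity (arXiv:2612.51166). In those problems an instance can be written into an interaction, a channel or a network. In ours, the only input is one distribution on the line.

### 2.4 Non-local games

A finite non-local game has a distribution on pairs of questions $(x,x')$ and a rule declaring each pair of answers $(a,a')$ to them winning or losing. A synchronous strategy assigns to each question $x$ orthogonal projections $E^x_a$ on $\mathbb C^q$, with $q$ finite and $\sum_aE^x_a=I$. It answers $(a,a')$ with probability $\operatorname{tr}(E^x_aE^{x'}_{a'})/q$. We rely on the following strengthening of $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020).

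**Fact 1** (Bowen, Chapman and Vidick, 2025, Theorems 1.1 and 2.31). *From a Turing machine $M$ one can compute a finite game, whose answers are bit strings, with the following properties.*

1. *If $M$ halts, there is a strategy that wins with probability one and has the form $E^x_a=\prod_i\frac12(I+(-1)^{a_i}S_{x,i})$. For each $x$, the $S_{x,i}$ are commuting signed permutation matrices with $S_{x,i}^2=I$.*
2. *If $M$ does not halt, every synchronous strategy wins with probability at most $1/2$.*

We use the form of the strategy only to ensure that its matrix entries lie in a finite set known in advance.

## 3 THE OPTIMAL INFORMATION RATE

### 3.1 Approaching the rate from below

We begin with some elementary properties, which show that maximizing lower bounds loses nothing in principle.

**Theorem 1.** *Let $P$ have finite variance and let $\delta>0$ be rational.*

1. *$I^*(\delta p,p)/p\to R(P,\delta)$ as $p\to\infty$.*
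2. *$R(P,\delta)=\sup_{p,L}\ \sup_{\xi\in\Xi_{\delta p,p}}I_{PCE}(\xi,L)/p$.*
3. *If $\delta\ge1$, then $R(P,\delta)=\mathrm{MI}(\theta_1;\sqrt\delta\,\theta_1+\sigma z_1)$.*
4. *For $P$ in $\mathcal P_{\rm lc}$ or $\mathcal P_{\rm fin}$, the number $I^*(n,p)$ can be computed to any accuracy from $(P,n,p)$. Hence there is an algorithm that, given such a $P$ and a rational $r$, halts exactly when $R(P,\delta)>r$.*

The proof is in Appendix A.1. The regression experiment of Foster et al. (2020), which also has an unknown noise level and $\ell_1$ row constraints, takes $n=p$. That is the smallest ratio covered by part 3.

### 3.2 The rate cannot be approached from above

Our main result concerns ratios just below one.

**Theorem 2.** *There are rational numbers $\delta<1$, arbitrarily close to $1$, with the following property. Fix any rational $\sigma^2>0$, and let $\mathcal P$ be $\mathcal P_{\rm lc}$ or $\mathcal P_{\rm fin}$. No algorithm, given $P\in\mathcal P$ and a rational $r$, halts exactly when $R(P,\delta)<r$.*

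**Corollary 1.** *For $\delta$, $\sigma^2$ and $\mathcal P$ as in Theorem 2, the following hold.*

1. *No algorithm, given $P\in\mathcal P$ and a rational $\eta>0$, outputs $R(P,\delta)$ to within $\eta$.*
2. *There is no computable function $p_0(P,\eta)$ such that some design with at most $p_0(P,\eta)$ coefficients always has EIG per coefficient at least $R(P,\delta)-\eta$.*
3. *Suppose that an algorithm, given $P\in\mathcal P$, lists rational numbers $r$ satisfying $I^*(\delta p,p)\le rp$ for all $p$. Then for some $P$, the infimum of its list is strictly greater than $R(P,\delta)$.*

Part 1 excludes any formula that can be evaluated to arbitrary accuracy. Part 2 says that there is no computable scale beyond which larger designs stop offering gains. Part 3 applies to any computable hierarchy of dimension-free relaxations.

Theorem 2 and the corollary are proved in Appendix A.3, using the next two results.

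### 3.3 From information to energy

A **potential** is a power series $g(x)=\sum_{r\ge3}g_rx^r$ with $\|g\|=\sum_r|g_r|<\infty$. For a symmetric $p\times p$ matrix with $0\preceq B\preceq I$, define its energy by
$$
\mathcal E_g(B)=\frac1p\sum_{i,j}g(B_{ij}).
$$
Each row of $B$ has norm at most one, so $|\mathcal E_g(B)|\le\|g\|$. For rational $\delta\in(0,1)$, let $e(g)$ be the infimum of $\mathcal E_g(\Pi)$ over all $p$ and all orthogonal projections $\Pi$ on $\mathbb R^p$ of rank $\delta p$. Related energies with nonnegative coefficients are studied for spherical codes by Cohn and Kumar (2007).

Let $\hat h_r$ be the coefficients of $h$ in the orthonormal Hermite basis, and put
$$
\rho=\frac1{1+\sigma^2},\qquad g_h(x)=\sum_{r\ge3}\hat h_r^2\,(\rho x)^r.
$$

**Theorem 3.** *Let $P$ have density $(1+h)\gamma$, where $h$ is orthogonal to $1,x,x^2$ in $L^2(\gamma)$ and $\|h\|_{C^2}\le\epsilon\le1/8$. For every rational $\delta\in(0,1)$,*
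$$
\left|R(P,\delta)-\frac\delta2\log(1+\sigma^{-2})+\frac12e(g_h)\right|\le10\epsilon^3 .
$$

Hermite expansions of entropy near the Gaussian are familiar in independent component analysis (Comon, 1994). Here the error must be uniform over all dimensions and designs, even when $P^{\otimes p}$ is nearly singular with respect to the Gaussian. The proof is in Appendix A.2.

### 3.4 From energy to halting

**Theorem 4.** *There are rational numbers $\delta<1$, arbitrarily close to $1$, with the following property. From a Turing machine $M$ one can compute finitely many measures $\lambda_1,\dots,\lambda_J$, each with finitely many rational atoms in $(-1,1)$ and rational masses, such that $e_M(g)=\max_j\int g\,d\lambda_j$ satisfies the following.*

1. *If $M$ halts, then $e(g)\le e_M(g)$ for every potential $g$.*
2. *If $M$ does not halt, then $e(g)>e_M(g)$ for some polynomial potential with nonnegative coefficients.*

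The proof is in Appendix B. We first turn the game of Fact 1 into the problem of assembling an orthogonal matrix from tiles of a universal size. We then construct histograms which force a matrix with constrained spectrum to break into labelled groups of coordinates joined by these tiles. Finally, a separation argument supplies the potential. Its coefficients must be nonnegative so that they can be realized as squared Hermite coefficients.

## 4 CONCLUSIONS

In linear regression with i.i.d. coefficients, known Gaussian noise and Euclidean row constraints, the maxima of contrastive lower bounds approach the optimal information rate. For certain ratios $\delta<1$, no computable family of upper bounds does the same for all priors, even within a class of strongly log-concave priors. Better estimators can tighten the assessment of any given design, but they cannot supply a general rule for deciding when the high-dimensional optimum has been approached to a prescribed accuracy.

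## A THE OPTIMAL INFORMATION RATE

### A.1 Proof of Theorem 1

We start with a continuity estimate.

**Lemma 1.** *Let $S,S'$ be square-integrable random vectors in $\mathbb R^n$, independent of $z$, with $\operatorname{tr}\operatorname{Cov}(S-S')\le n\sigma^2d^2$ for some $d>0$. Then*
$$
|\mathrm{MI}(S;S+\sigma z)-\mathrm{MI}(S';S'+\sigma z)|\le n(d+d^2/2).
$$

*Proof.* Rescale so that $\sigma=1$. Write $z=z'+z''$, with independent Gaussian parts of variances $1-\tau$ and $\tau=d/(1+d)$. By data processing and the independence of the two noises,
$$
\mathrm{MI}(S;S+z)\le \mathrm{MI}(S';S'+z')+\mathrm{MI}(S-S';S-S'+z'').
$$
Adding independent noise increases entropy, so the first term is at most $\mathrm{MI}(S';S'+z)-\frac n2\log(1-\tau)$. The Gaussian maximum entropy bound makes the second at most $nd^2/(2\tau)$. The total excess is at most $n(d+d^2/2)$. Now exchange $S$ and $S'$. ∎

Coupling two priors coordinate by coordinate, we see that they change the EIG of any design by at most $n(d+d^2/2)$, where $d=W_2(P,P')/\sigma$ and $W_2$ is the Wasserstein distance. In particular,
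$$
|R(P,\delta)-R(P',\delta)|\le\delta(d+d^2/2).\tag{2}
$$

*Proof of Theorem 1.* For 1, block-diagonal designs show that $I^*(\delta p,p)$ is superadditive, and Fekete's lemma applies.

For 2, let $w=p(y|\theta^0,\xi)/p(y|\xi)$. Jensen's inequality over the contrastive samples gives
$$
0\le I(\xi)-I_{PCE}(\xi,L)\le\mathbb E\log\left(1+\frac w{L+1}\right).
$$
Since $I(\xi)<\infty$, we have $\mathbb E\log(1+w)<\infty$. The right side therefore tends to zero by dominated convergence.

For 3, the function $i(s)=\mathrm{MI}(\theta_1;\sqrt s\,\theta_1+\sigma z_1)$ is nondecreasing and concave (Guo et al., 2005). Independence of the coefficients gives
$$
I(\xi)\le\sum_j\mathrm{MI}(\theta_j;y\mid\theta_{-j})=\sum_ji\big((\xi^\top\xi)_{jj}\big)\le p\,i(n/p).
$$
When $n\ge p$, equality holds if the rows form a unit-norm tight frame, so that $\xi^\top\xi=(n/p)I$.

For 4, take first $P\in\mathcal P_{\rm fin}$ and rational $\xi$. Up to a known constant, $I(\xi)$ is the entropy of an explicit finite Gaussian mixture, which can be computed by quadrature. Lemma 1 gives effective continuity in $\xi$, so a grid search computes $I^*(n,p)$. A prior in $\mathcal P_{\rm lc}$ can be effectively approximated in $W_2$ by priors in $\mathcal P_{\rm fin}$, and Lemma 1 applies again. To verify $R>r$, search over $p$ and over the accuracy. ∎

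### A.2 Proof of Theorem 3

We use three standard facts of Gaussian analysis (Bakry et al., 2014): de Bruijn's identity, Mehler's formula, and the following consequence of the logarithmic Sobolev and transport inequalities. If $\nu$ is Gaussian with covariance at most $I$, and $\nu'$ is the probability measure proportional to $f\nu$, then
$$
W_2(\nu',\nu)^2\le2\,\mathrm{KL}(\nu'\|\nu)\le\sup|\nabla\log f|^2.\tag{3}
$$

**Whitening.** Fix $\xi\in\Xi_{n,p}$ with $n=\delta p$, and put
$$
\Sigma=\sigma^2I+\xi\xi^\top,\qquad Y=\Sigma^{-1/2}y,\qquad\Gamma=\Sigma^{-1/2}\xi,\qquad B=\Gamma^\top\Gamma .
$$
Then $\|\Gamma\|<1$, and $Y$ has mean zero and identity covariance. Hence
$$
I(\xi)=\tfrac12\log\det(I+\xi\xi^\top/\sigma^2)-D,\qquad D=\mathrm{KL}\big(Y\,\|\,N(0,I_n)\big).\tag{4}
$$

For $s\in[0,1]$, let $Y_s=\sqrt s\,Y+\sqrt{1-s}\,Z$ with $Z$ an independent standard normal vector. We write $\mathbb E_P$ and $\mathbb E_\gamma$ for expectations under the prior $P$ and the standard Gaussian prior. Under the latter, $Y_s$ is standard normal and
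$$
\theta\mid Y_s=v\ \sim\ N(\sqrt s\,\Gamma^\top v,\ I-sB).\tag{5}
$$
Let $f(\theta)=\prod_j(1+h(\theta_j))$ and $\psi=h'/(1+h)$. We apply scalar functions coordinatewise, so that $\nabla\log f=\psi(\theta)$. Under $P$, the posterior is (5) tilted by $f$, and $Y_s$ has density $F_s(v)=\mathbb E_\gamma[f(\theta)\mid Y_s=v]$ relative to $N(0,I_n)$. Differentiating the mean in (5) gives
$$
\nabla\log F_s(v)=\sqrt s\,\Gamma a_s(v),\qquad a_s(v)=\mathbb E_P[\psi(\theta)\mid Y_s=v].
$$
De Bruijn's identity now reads
$$
D=\int_0^1\mathbb E_P|\nabla\log F_s(Y_s)|^2\,\frac{ds}{2s}=\frac12\int_0^1\mathbb E_P|\Gamma a_s(Y_s)|^2\,ds.\tag{6}
$$

**Comparison with the Gaussian prior.** Let $\bar a_s(v)=\mathbb E_\gamma[h'(\theta)\mid Y_s=v]$. We have $|\psi|\le2\epsilon$ and $|\psi-h'|\le2\epsilon^2$, and $h'$ is $\epsilon$-Lipschitz. By (3), the two posteriors at any $v$ are within $2\epsilon\sqrt p$ in $W_2$. Therefore
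$$
|a_s(v)-\bar a_s(v)|\le4\epsilon^2\sqrt p .
$$
By (3) again, the two priors are within $2\epsilon\sqrt p$ in $W_2$, and hence so are the two laws of $Y_s$. By (5), $\bar a_s$ is $\epsilon$-Lipschitz. It follows that
$$
\big(\mathbb E_P|\Gamma a_s(Y_s)|^2\big)^{1/2}\quad\text{and}\quad\big(\mathbb E_\gamma|\Gamma\bar a_s(Y_s)|^2\big)^{1/2}
$$
differ by at most $6\epsilon^2\sqrt p$. Their sum is at most $3\epsilon\sqrt p$, so their squares differ by at most $18\epsilon^3p$.

Put $\bar g(x)=\sum_{r\ge3}\hat h_r^2x^r$. Let $\theta,\theta'$ be conditionally independent draws from (5). They are jointly Gaussian with cross-covariance $sB$, so Mehler's formula gives
$$
\mathbb E_\gamma|\Gamma\bar a_s(Y_s)|^2=\sum_{i,j}B_{ij}\,\mathbb E[h'(\theta_i)h'(\theta'_j)]=\sum_{i,j}B_{ij}\,\bar g'(sB_{ij}).
$$
Integrating in (6), we obtain
$$
\Big|D-\tfrac12\sum_{i,j}\bar g(B_{ij})\Big|\le9\epsilon^3p.\tag{7}
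$$

**Optimizing the design.** Every rank-$n$ projection is $\Pi=\xi^\top\xi$ for a design with orthonormal rows. For this design $B=\rho\Pi$, and (4) and (7) give the required lower bound on $R$.

For a general design, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\xi\xi^\top/\sigma^2$, and set
$$
t_i=\frac{1+\lambda_i}{1+\sigma^{-2}},\qquad b_i=\frac{\lambda_i}{1+\lambda_i}.
$$
The row constraint gives $\sum_i(t_i-1)\le0$. Also $b_i-\rho=(t_i-1)/(1+\lambda_i)$ and $\max(1,t_i)\le1+\lambda_i$. By Taylor's theorem,
$$
t_i-1-\log t_i\ge\frac{(t_i-1)^2}{2\max(1,t_i)^2}\ge\frac{(b_i-\rho)^2}2 .
$$
The spectrum of $B$ consists of the $b_i$ and $p-n$ further zeros. Let $\Pi$ project onto eigenvectors for the $b_i$, and let $d=\|B-\rho\Pi\|_F$. Summing over $i$ gives
$$
\tfrac12\log\det(I+\xi\xi^\top/\sigma^2)\le\tfrac n2\log(1+\sigma^{-2})-d^2/4 .
$$
On $[-1,1]$ we have $|\bar g'(x)|\le\bar g'(1)|x|\le\epsilon^2|x|$, because $\bar g'(1)=\int h'^2\gamma$. By Cauchy–Schwarz, replacing $B$ by $\rho\Pi$ changes $\sum\bar g(B_{ij})$ by at most $2\epsilon^2\sqrt p\,d$. Thus
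$$
I(\xi)\le\tfrac n2\log(1+\sigma^{-2})-\tfrac p2\,\mathcal E_{g_h}(\Pi)+9\epsilon^3p+\epsilon^2\sqrt p\,d-d^2/4 .
$$
The last two terms sum to at most $\epsilon^4p$, which proves the upper bound. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Take $\delta$ from Theorem 4 and let $R_0=\frac\delta2\log(1+\sigma^{-2})$. Suppose that the algorithm exists for $\mathcal P_{\rm lc}$.

Given $M$, enumerate all triples $(h,\epsilon,r)$, with $h$ of the form (1) and $\epsilon,r$ rational, such that
$$
\|h\|_{C^2}<\epsilon<1/8,\qquad r<R_0-\tfrac12e_M(g_h)-10\epsilon^3.\tag{8}
$$
These are strict inequalities between computable reals, so the enumeration is effective. Run the algorithm in parallel on all the pairs $((1+h)\gamma,r)$.

If $M$ halts, Theorems 3 and 4 give $R>r$ for every pair, and no run halts.

If $M$ does not halt, let $g$ be the polynomial from Theorem 4. It equals $g_{h^*}$ for the polynomial $h^*$ with Hermite coefficients $(g_r/\rho^r)^{1/2}$.

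We claim that functions of the form (1) are dense in $\{1,x,x^2\}^\perp\subset L^2(\gamma)$. Indeed, a function orthogonal to $\chi'''/\gamma$ for every $\chi\in C_c^\infty$ has zero third distributional derivative, so it is a polynomial of degree at most two. Moreover, if $\chi\in C_c^\infty$ is supported in $(-b,b)$, then $\chi/(b^2-x^2)^6$ can be approximated in $C^3[-b,b]$ by rational polynomials. This proves the claim.

We have $\|g_h-g\|\le\|h-h^*\|_{L^2}(\|h\|_{L^2}+\|h^*\|_{L^2})$, and both $e$ and $e_M$ are Lipschitz in $\|\cdot\|$. Hence $e(g_h)>e_M(g_h)$ for some $h$ of the form (1). Multiplying $h$ by a rational $t>0$ multiplies this gap by $t^2$ and $\|h\|_{C^2}$ by $t$. For small $t$ we can therefore arrange
$$
\|h\|_{C^2}<\epsilon<1/8,\qquad e(g_h)-e_M(g_h)>40\epsilon^3 .
$$
By Theorem 3, some $r$ satisfying (8) exceeds $R$, and the corresponding run halts.

Our procedure thus halts exactly when $M$ does not, which is impossible.

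For $\mathcal P_{\rm fin}$, take any $P\in\mathcal P_{\rm lc}$. By (2), we can compute $P_j\in\mathcal P_{\rm fin}$ and rationals $\eta_j\to0$ with $|R(P_j,\delta)-R(P,\delta)|\le\eta_j$. Then $R(P,\delta)<r$ exactly when $R(P_j,\delta)<r-\eta_j$ for some $j$. An algorithm for $\mathcal P_{\rm fin}$ would therefore give one for $\mathcal P_{\rm lc}$. ∎

*Proof of Corollary 1.* An algorithm as in part 1, or a list as in part 3 whose infimum always equals $R$, would verify exactly the true inequalities $R<r$. A function as in part 2 would give an algorithm as in part 1, by part 4 of Theorem 1. ∎

## B THE ENERGY PROBLEM

This appendix proves Theorem 4. We work with sequences of matrices of dimensions $O(q)$ and bounded operator norm. We write $o(q)$ for a quantity whose ratio to $q$ tends to zero along the sequence, and $X\approx Y$ when $\|X-Y\|_F^2=o(q)$. This relation respects sums, products and transposes, and is unaffected by deleting $o(q)$ rows or columns.

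### B.1 From games to linear equations

A *reflection* is a real symmetric orthogonal matrix.

**Lemma 2.** *From $M$ one can compute a finite set $\mathcal D\subset\mathbb Q$ containing $0$ and $1$, and a finite system of rational linear equations, each involving the identity and at most three of the unknowns $X_1,\dots,X_N$, such that:*

1. *If $M$ halts, the system has a solution in reflections with entries in $\mathcal D$.*
2. *Otherwise, no sequence of tuples of reflections satisfies it up to $\approx$.*

*Proof.* Take the game of Fact 1. Say that $(x,a)$ and $(x',a')$ *conflict* if they lose on a question pair of positive probability, or if $x=x'$ and $a\ne a'$. Introduce an unknown projection for each $E^x_a$, for each partial sum of $\sum_aE^x_a$, and for each sum $E^x_a+E^{x'}_{a'}$ over a conflict. Impose the equations defining these sums, one addition at a time, and require each full sum to be $I$. Substitute $(I-X)/2$ for each projection.

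In a perfect strategy, conflicting projections have product zero, so all these sums are projections. If answers have at most $\ell$ bits, part 1 follows with $\mathcal D=2^{-\ell}\mathbb Z\cap[-1,1]$.

Conversely, consider an approximate solution. For conflicting $E,E'$ we have $(E+E')^2\approx E+E'$. Taking traces gives $\|EE'\|_F^2=\operatorname{tr}(EE')=o(q)$.

It remains to round to a strategy, which is a standard step (cf. Kim et al., 2018). Number the answers to $x$ by $1,\dots,J$ and put $S=\sum_aaE^x_a$. Then $u(S)\approx\sum_au(a)E^x_a$ for every fixed polynomial $u$. Taking $u(t)=\prod_a(t-a)$ shows that $S\approx\hat S$, where $\hat S$ has each eigenvalue rounded to the nearest of $1,\dots,J$. Taking Lagrange polynomials shows that the spectral projections of $\hat S$ are $\approx E^x_a$. These projections form strategies whose winning probability tends to one. By Fact 1, $M$ halts. ∎

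### B.2 From equations to tiles of a fixed size

Let $\mathcal A$ be a finite set of nonzero rational $m\times m$ matrices. A square matrix is *$\mathcal A$-tiled* if each of its $m\times m$ blocks lies in $\mathcal A\cup\{0\}$.

**Lemma 3.** *There is an absolute constant $m$ such that from $M$ one can compute $\mathcal A$ with the following properties.*

1. *If $M$ halts, some $\mathcal A$-tiled matrix is orthogonal.*
2. *Otherwise, there is no sequence of $\mathcal A$-tiled matrices $O$, with boundedly many nonzero blocks in each block row and column, such that $OO^\top\approx I$.*

*Proof.* We spread the system of Lemma 2 over a grid, so that each node takes part in boundedly many relations.

**The grid.** Suppose that there are $N$ unknowns and $N'$ equations. The nodes are the pairs $(i,j)\in[N]\times[N']$. Node $(i,j)$ *holds* unknown $i$ and the unknowns of equation $j$. Two nodes are *close* if their $\ell_\infty$ distance is at most one. The nodes holding a given unknown form a connected set.

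For close $u,v$, introduce a symbol $T_{uv}$ with *position* $(u,v)$. If $v$ holds $i$, introduce a symbol $X_{i,v}$ with position $(v,v)$. For orthogonal $Y_1,\dots,Y_4$, the matrix
$$
C(Y_1,Y_2;Y_3,Y_4)=\frac15\begin{pmatrix}3Y_1&4Y_2\\-4Y_3&3Y_4\end{pmatrix}
$$
is orthogonal exactly when $Y_1^\top Y_2=Y_3^\top Y_4$. Form the direct sum of the following matrices of symbols:

- (a) the $1\times1$ matrix $(Y)$, for every symbol $Y$;
- (b) $C(T_{uv},T_{uv'};T_{u'v},T_{u'v'})$, whenever all four symbols exist;
- (c) $C(X_{i,u},T_{uv};T_{vu},X_{i,v})$, whenever all four symbols exist, including when $u=v$.

The positions of the symbols attach each row and each column to a node. By the symmetry of the list, each node has as many rows as columns, and this number is at most an absolute constant $m_1$. Add copies of $(T_{vv})$ until it equals $m_1$ at every node.

After sorting by node, the $(u,v)$ block is an $m_1\times m_1$ matrix involving only symbols with position $(u,v)$. Let $\mathcal A_{uv}$ be the set of its values as these symbols range over $\mathcal D$. When $u=v=(1,j)$, we also require the values to satisfy equation $j$, with $T_{vv}$ in place of the identity and $X_{i,v}$ in place of $X_i$. Each $\mathcal A_{uv}$ contains zero.

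A block matrix is *labelled* if its block rows and block columns carry nodes as labels, and each block with labels $(u,v)$ lies in $\mathcal A_{uv}$. Up to permutations, such a matrix results from substituting matrices for the symbols in our direct sum, subject to the equations just imposed. If $M$ halts, the substitution $T_{uv}=I$, $X_{i,v}=X_i$ gives an orthogonal labelled matrix.

**Labelled matrices encode solutions.** Suppose that labelled matrices with $q-o(q)$ block rows and columns satisfy $OO^\top\approx I$ and $O^\top O\approx I$. For close $u,v$, the summand $(T_{uv})$ shows that the number of block rows labelled $u$ and the number of block columns labelled $v$ differ by $o(q)$. Delete $o(q)$ of them so that all these numbers agree. By (a), we may replace each symbol by an orthogonal polar factor. All the relations then hold up to $\approx$.

Orthogonal changes of basis in the rows or columns of a node preserve the relations, so we may assume $T_{vv}=I$. Then (b) gives
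$$
T_{uw}\approx T_{uv}T_{vw}\quad\text{for pairwise close }u,v,w.
$$
By changing the row and column bases of each node together, make $T_{uv}=I$ along the spanning tree formed by the first row and all columns of the grid. If three sides of a unit square are $\approx I$, the displayed relation shows that its diagonals and fourth side are too. Hence every $T_{uv}\approx I$.

Now (c) gives $X_{i,u}^\top\approx X_{i,v}$. With $u=v$, this says that each $X_{i,v}$ is approximately symmetric, and so is $\approx$ a reflection. By connectedness, all copies of unknown $i$ are $\approx$ the same reflection. These reflections approximately solve the system, so $M$ halts.

**Removing the labels.** Put $m=2m_1$. For angles $\alpha_v$ with rational sine and cosine, to be chosen below, let
$$
Q_v=\begin{pmatrix}\cos\alpha_v&-\sin\alpha_v\\ \sin\alpha_v&\cos\alpha_v\end{pmatrix}\otimes I_{m_1}.
$$
Let $\mathcal A$ consist of the nonzero matrices $Q_u\operatorname{diag}(A,bI)Q_v^\top$, with $A\in\mathcal A_{uv}$ and $b\in\{0,1\}$. If $O$ is orthogonal and labelled, rotating the blocks of $O\oplus I$ in this way gives an orthogonal $\mathcal A$-tiled matrix. This proves part 1.

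For part 2, fix one representation $(u,v,A,b)$ of each tile, and take a sequence as in the statement. The diagonal blocks of $OO^\top$ have finitely many possible values, so all but $o(q)$ equal $I$ exactly. For such a block row,
$$
\sum_uQ_u\operatorname{diag}(S_u,n_uI)Q_u^\top=I,\tag{9}
$$
where $S_u=\sum AA^\top$ and $n_u=\sum b$ are summed over its tiles with first label $u$. The trace of (9) bounds the number of tiles. Thus $(S_u-n_uI)_u$ belongs to a finite computable list that does not depend on the angles. The off-diagonal block of (9) reads
$$
\sum_u\cos\alpha_u\sin\alpha_u\,(S_u-n_uI)=0.
$$
Choose the angles so that no nonzero member of the list satisfies this equation, and likewise for the analogous list for columns. Rational points are dense in the circle, so a search finds such angles.

It follows that $S_u=n_uI$ for all $u$, and then (9) gives $\sum_un_u=1$. All tiles in the block row therefore have the same first label. Since $O$ is square, $O^\top O\approx I$ as well, and the same argument applies to columns. Delete the exceptional block rows and columns, undo the rotations, and keep the parts $A$. We obtain approximately orthogonal labelled matrices, so $M$ halts. ∎

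### B.3 From tiles to Gram matrices

An energy cannot see where an entry sits in a matrix. The next lemma lets us recover positions from values. Its second part is related to the reconstruction of generic point sets from their distances (Boutin and Kemper, 2004).

Given $k\times k$ matrices $K$ and $(F_A)_{A\in\mathcal A}$, call the off-diagonal entries of $K$ *strong values* and the entries of the $F_A$ *weak values*. A symmetric block matrix $G$ is *assembled* if its diagonal blocks are $K$ and each other block is $0$, some $F_A$, or some $F_A^\top$. Let $O(G)$ be the tiled matrix with block $A$ wherever $G$ has block $F_A$, and zero elsewhere.

**Lemma 4.** *For each $k\ge2m+2$ there is a rational $\Lambda\in(k/2,k)$ such that from any $\mathcal A$ one can compute rational $K$ and $(F_A)$ as follows. The matrix $K$ is symmetric with unit diagonal, and its entries above the diagonal are distinct and lie in $(1-\frac1{10k},1)$. The entries of all the $F_A$ are distinct and lie in $(0,\frac1{10})$. Moreover:*

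1. *If an orthogonal $\mathcal A$-tiled matrix exists, then some assembled $G$ has $0\preceq G\preceq\Lambda I$ and $O(G)$ orthogonal.*
2. *There is a function $\omega$ on strong values with the following property. If $X$ is $k\times k$, has unit diagonal and strong off-diagonal entries, and $0\preceq X\preceq\Lambda I$, then*
$$
\sum_{a\ne b}\omega(X_{ab})\le\sum_{a\ne b}\omega(K_{ab}).
$$
*Equality implies that $X=K$ after a permutation of the indices.*
3. *If each entry of $Y$ is weak or zero and $\begin{pmatrix}K&Y\\Y^\top&K\end{pmatrix}\succeq0$, then $Y$ is $0$, some $F_A$, or some $F_A^\top$.*
4. *If $G$ is assembled and $G\succeq0$, then $\|O(G)\|\le1$.*

*Proof.* **Construction.** Fix rational unit vectors $u_a=(\cos\beta_a,\sin\beta_a)$, $a\in[k]$, with inner products above $1-\frac1{10k}$. Choose the angles close to zero and such that $\sum n_a\beta_a\ne0$ for all integers with $0<\sum|n_a|\le6$. In particular, the pairwise angles are distinct. Let $U$ have rows $u_a$, and put $K^\circ=UU^\top$ and $\Lambda_0=\|K^\circ\|\in(k/2,k)$.

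Only finitely many symmetric $k\times k$ matrices have unit diagonal and off-diagonal entries drawn from those of $K^\circ$. Choose a rational $\Lambda\in(\Lambda_0,k)$ such that none has its largest eigenvalue in $(\Lambda_0,\Lambda]$. These choices do not depend on $\mathcal A$.

Let $V=[V_+\ V_-]$, where $V_\pm$ each have $m$ columns, be the $k\times2m$ matrix with rows $e_1,\dots,e_1,e_2,\dots,e_{2m}$. The row $e_1$ occurs at least three times. Three points on a circle are not collinear, so $[U\ V]$ has full column rank. Define
$$
K=(1-\eta)UU^\top+\eta VV^\top,\qquad F_A=\zeta\,UW_AU^\top+\eta\,V_+AV_-^\top,
$$
with rational parameters chosen in the following order.

- The $2\times2$ matrices $W_A$ satisfy $\|W_A-I\|\le1/2$. The tuple $W=(W_A)$ makes all the numbers $u_c^\top W_Au_d$ distinct, and avoids finitely many further hyperplanes specified in the proof of part 3.
- With $\Delta=m/\min_A\|A\|_F^2$, the number $\zeta\in(0,1/20)$ satisfies $3\Delta\zeta<1/2$ and $\Lambda_0(1+3\Delta\zeta)<\Lambda$.
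- The number $\eta\in(0,1/2)$ satisfies $\Lambda_0(1+3\Delta\zeta)+2k\eta\le\Lambda$, and is small enough for the stated ranges and distinctness to hold.

We place one more requirement on $\eta$. A matrix $X$ or $Y$ in part 2 or 3 is given by one of finitely many assignments of values to positions. Write $X^\circ$ or $Y^\circ$ for the same assignment evaluated at $\eta=0$. We require that any assignment violating the relevant matrix inequalities at $\eta=0$ also violates them at our $\eta$. This holds for all small $\eta$, since violation is an open condition. All the requirements are finite decidable conditions, so the parameters can be found by search.

**Parts 1 and 4.** Every assembled matrix has the form
$$
G=(I\otimes U)H_1(I\otimes U)^\top+\eta\,(I\otimes V)H_2(I\otimes V)^\top .
$$
Here $H_1$ has diagonal blocks $(1-\eta)I$ and other blocks $0$, $\zeta W_A$ or $\zeta W_A^\top$. After a permutation,
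$$
H_2=\begin{pmatrix}I&O(G)\\O(G)^\top&I\end{pmatrix}.
$$
Since $[U\ V]$ has full column rank, $G\succeq0$ exactly when $H_1,H_2\succeq0$. This proves part 4.

For part 1, tensor the given orthogonal matrix with a cyclic shift of order three. The result $O$ is orthogonal and tiled, has zero diagonal blocks, and never has both $O_{ij}$ and $O_{ji}$ nonzero. Hence $O=O(G)$ for an assembled $G$. Each block row and column of $O$ has at most $\Delta$ nonzero blocks, so $\|H_1-(1-\eta)I\|\le3\Delta\zeta$. Also $0\preceq H_2\preceq2I$ and $\|V\|^2\le k$. Thus $G\succeq0$ and
$$
\|G\|\le\Lambda_0(1+3\Delta\zeta)+2k\eta\le\Lambda .
$$

**Part 2.** Set $\omega(K_{ab})=(K^\circ_{ab})^2$. By the choices of $\eta$ and $\Lambda$, the eigenvalues of $X^\circ$ lie in $[0,\Lambda_0]$. They sum to $k<2\Lambda_0$, so
$$
\|X^\circ\|_F^2\le\Lambda_0^2+(k-\Lambda_0)^2=\|K^\circ\|_F^2,
$$
with equality only if $X^\circ$ has rank two. This is the stated inequality.

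In the case of equality, $X^\circ$ is the Gram matrix of unit vectors in a short arc of the circle. Give them angular coordinates $y_1=0,y_2,\dots,y_k$. Each difference $y_i-y_j$ with $i\neq j$ has the form $\beta_a-\beta_b$ with $a\ne b$. Write $y_i=\beta_{a_i}-\beta_{b_i}$ for $i\ge2$.

Because the angles satisfy no short integer relation, any two of the pairs $(a_i,b_i)$ agree in exactly one coordinate. It follows that all $k-1$ pairs share their first coordinate, or all share their second. So $\{y_i\}$ is a translate of $\{\beta_a\}$ or of $\{-\beta_a\}$, and $X^\circ$ is a permuted $K^\circ$. The entries above the diagonal of $K^\circ$ are distinct, so $X$ is the same permutation of $K$.

**Part 3.** Let $\mathcal T$ be the set of tensors $t(A,c,d)=e_A\otimes u_c\otimes u_d$. No two of them are proportional. Put $T_{ab}=t(A,c,d)$ if $Y_{ab}=(F_A)_{cd}$, and $T_{ab}=0$ if $Y_{ab}=0$. Then $Y^\circ_{ab}=\zeta\langle T_{ab},W\rangle$.

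Positive semidefiniteness at $\eta=0$ forces $Y^\circ\lambda=0$ and $\lambda^\top Y^\circ=0$ for all $\lambda\in\ker U^\top$. Fix a rational basis of this kernel. We require $W$ to be orthogonal to no nonzero tensor $\sum_b\lambda_bt_b$, with $\lambda$ in the basis and each $t_b\in\mathcal T\cup\{0\}$. These are the hyperplanes mentioned above. It follows that
$$
\sum_b\lambda_bT_{ab}=0,\qquad\sum_a\lambda_aT_{ab}=0\qquad(\lambda\in\ker U^\top).
$$
Each row and column of $T$ therefore has the form $(\mathcal L u_b)_b$, for a linear map $\mathcal L$ on $\mathbb R^2$ with every $\mathcal Lu_b\in\mathcal T\cup\{0\}$. We classify these maps.

If $\mathcal L$ had rank one, some nonzero linear functional would take only the values $0$ and $1$ on the $u_b$. It can take $0$ at most once and $1$ at most twice, which contradicts $k\ge4$.

If $\mathcal L$ has rank two, write $\mathcal Lu_1=t(A,c,d)$ and $\mathcal Lu_2=t(A',c',d')$. The tensor $\mathcal Lu_3\in\mathcal T$ is a combination of these with both coefficients nonzero. This forces $A=A'$, and either $c=c'$ or $d=d'$. If $c=c'$, then $\mathcal Lv=e_A\otimes u_c\otimes Sv$ for an invertible $S$ that permutes the $u_b$. As $S$ preserves the lengths of three pairwise independent vectors, it is orthogonal. The pairwise angles are distinct, so $S$ fixes every unordered pair, and hence $S=I$. The case $d=d'$ is symmetric.

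Thus each row or column of $T$ is zero, or is $b\mapsto t(A,c,b)$, or is $b\mapsto t(A,b,c)$. If any entry vanishes, then $T=0$. Otherwise, for $a\ne b$, the two indices of $T_{ab}$ include $b$ by the form of its row and $a$ by the form of its column. So row $a$ is $b\mapsto t(A_a,a,b)$ or $b\mapsto t(A_a,b,a)$. Comparing rows $a$ and $a'$ in a column $b\notin\{a,a'\}$ shows that they have the same tile and orientation. Hence $Y=F_A$ or $Y=F_A^\top$. ∎

### B.4 From Gram matrices to histograms

Fix $k\ge2m+2$, and take $\mathcal A,\Lambda,K,F_A$ from Lemmas 3 and 4. Write $[x]$ for the unit point mass at $x$. For a symmetric $p\times p$ matrix with $0\preceq G\preceq\Lambda I$, define
$$
v(G)=\frac1p\sum_i(G_{ii}-1)^2,\qquad\mu_G=\frac1p\sum_{i\ne j}[G_{ij}].
$$
Let $\mathcal N$ be the simplex of vectors $\nu\ge0$ with $\sum_A\nu_A\|A\|_F^2=m$. For $\nu\in\mathcal N$, define
$$
\mu_\nu=\frac1k\sum_{a\ne b}[K_{ab}]+\frac2k\sum_A\nu_A\sum_{a,b}[(F_A)_{ab}].
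$$

**Lemma 5.** *If $M$ halts, then $v(G)=0$ and $x^4\mu_G=x^4\mu_\nu$ for some such $G$ and some $\nu\in\mathcal N$. Otherwise, there is no $\nu\in\mathcal N$ and no sequence of such matrices with $v(G)\to0$ and $x^4\mu_G\to x^4\mu_\nu$ weakly.*

*Proof.* For the first claim, take $G$ from part 1 of Lemma 4, and let $\nu_A$ be the average number of tiles $A$ per block row of $O(G)$. Orthogonality gives $\nu\in\mathcal N$.

For the second, suppose that a sequence exists. We show that $M$ halts.

**Rounding.** Let $\mathcal C$ be the set of strong and weak values. We have
$$
\operatorname{dist}(x,\mathcal C\cup\{0\})^5\le x^4\operatorname{dist}(x,\mathcal C),
$$
and the integral of the right side against $\mu_G$ tends to zero. So there is a sequence $\tau\to0$ such that, with $o(p)$ exceptions, off-diagonal entries are within $\tau$ of $\mathcal C\cup\{0\}$ and diagonal entries are within $\tau$ of $1$. Delete every index involved in an exception, and round the remaining entries to obtain $\hat G$.

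Rows of $G$ have norm at most $\Lambda$, so each contains boundedly many entries of size at least $\frac12\min\mathcal C$. Consequently $\hat G$ has boundedly many nonzero entries per row, and each $c\in\mathcal C$ occurs in it $p\,\mu_\nu(\{c\})+o(p)$ times. These counts survive any further deletion of $o(p)$ indices.

There are finitely many possible principal submatrices of $\hat G$ of any fixed order, and each is entrywise within $\tau$ of a principal submatrix of $G$. We therefore have the following property.

($*$) For each fixed $s$, eventually every principal submatrix of $\hat G$ of order at most $s$ lies between $0$ and $\Lambda I$.

**Recovering the blocks.** If $\hat G_{ij}$ and $\hat G_{jl}$ are strong and $i\ne l$, then ($*$) gives $\hat G_{il}\ge2(0.9)^2-1>0.1$. So $\hat G_{il}$ is strong too, and the strong entries partition the indices into cliques. A clique of size $k+1$ would have an eigenvalue at least $1+k(1-\frac1{10k})>\Lambda$. Every clique thus has size at most $k$.

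There are $(k-1)p+o(p)$ strong entries, so all but $o(p)$ indices lie in cliques of size exactly $k$. The sum of $\omega$ over the strong entries is
$$
\frac pk\sum_{a\ne b}\omega(K_{ab})+o(p).
$$
By part 2 of Lemma 4, and because there are finitely many possible cliques, all but $o(p)$ of them are permuted copies of $K$. Keep only these, and order each so that it equals $K$. By ($*$) and part 3 of Lemma 4, the remaining matrix is assembled. It has $q=p/k+o(p)$ block rows.

**Recovering orthogonality.** Let $O$ be the associated tiled matrix. The value $(F_A)_{11}$ occurs exactly twice for each tile $A$ of $O$. Hence $O$ has $q\nu_A+o(q)$ such tiles, and
$$
\|O\|_F^2=mq+o(q).
$$
Given block rows $i,i'$, consider the set consisting of $i,i'$ and all $j$ for which $O_{ij}$ or $O_{i'j}$ is nonzero. It has bounded size. By ($*$) and part 4 of Lemma 4, the matrix formed by these two block rows of $O$ has norm at most one.

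It follows that every $2\times2$ principal submatrix of $Z=I-OO^\top$ lies between $0$ and $I$. So $Z_{\alpha\beta}^2\le Z_{\alpha\alpha}$ for all scalar indices $\alpha,\beta$. Each row of $Z$ has at most a constant number $c$ of nonzero entries, and therefore
$$
\|Z\|_F^2\le c\operatorname{tr}Z=c\,(mq-\|O\|_F^2)=o(q).
$$
By Lemma 3, $M$ halts. ∎

### B.5 From histograms to potentials

We first remove the restriction to projections.

**Lemma 6.** *Let $\delta\in(0,1)$ be rational. If $B$ is $p\times p$, $0\preceq B\preceq I$ and $\operatorname{tr}B=\delta p$, then $e(g)\le\mathcal E_g(B)$ for every potential $g$.*

*Proof.* Write $B=\sum_lb_lv_lv_l^\top$ in an orthonormal eigenbasis. For large $s$ with $\delta s$ an integer, choose $r_l\in\{\lfloor b_ls\rfloor,\lceil b_ls\rceil\}$ with sum $\delta ps$. There are rank-$r_l$ projections $\Pi_l$ on $\mathbb R^s$ such that all entries of $\Pi_l-(r_l/s)I$ are $O(\sqrt{\log s/s})$. Indeed, a uniformly random projection has this property, by concentration on $SO(s)$ (Meckes, 2019) and a union bound.

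The matrix $\Pi=\sum_lv_lv_l^\top\otimes\Pi_l$ is a projection of rank $\delta ps$. Its entries differ from those of $B\otimes I_s$ by at most some $\tau_s\to0$. The $p^2s$ entries whose two indices in $[s]$ agree contribute $\mathcal E_g(B)+o(1)$ to its energy. The others contribute at most $\|g\|\tau_s\|\Pi\|_F^2/(ps)\to0$ in absolute value. ∎

*Proof of Theorem 4.* Put $\delta=1-1/\Lambda$. This number does not depend on $M$, and it exceeds $1-2/k$, where $k$ can be arbitrarily large. Define
$$
e_M(g)=g(\delta)+\max_{\nu\in\mathcal N}\int g(-x/\Lambda)\,d\mu_\nu(x).
$$
The maximum is attained at a vertex of $\mathcal N$, so $e_M$ has the required form.

If $M$ halts, take $G$ from Lemma 5 and set $B=I-G/\Lambda$. Its diagonal entries equal $\delta$, and $\mathcal E_g(B)\le e_M(g)$. Lemma 6 gives part 1.

Suppose that $M$ does not halt. Consider the closure of the set of pairs $(v(G),x^4\mu_G)$, using the weak topology for measures on $[-\Lambda,\Lambda]$. It is compact and metrizable, since $v(G)\le\Lambda^2$ and the measures have mass at most $\Lambda^4$. It is convex, since direct sums realize rational convex combinations. By Lemma 5, it is disjoint from the compact convex set $\{(0,x^4\mu_\nu):\nu\in\mathcal N\}$.

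The Hahn–Banach theorem separates these sets strictly. After polynomial approximation and rescaling, we obtain a constant $c$ and a polynomial $\varphi$ such that, for every $G$,
$$
c\,v(G)+\int x^4\varphi\,d\mu_G\ge T+2,\qquad T=\max_{\nu\in\mathcal N}\int x^4\varphi\,d\mu_\nu .
$$
We may increase $c$ to make it positive. Let $f(x)=(\Lambda x)^4\varphi(-\Lambda x)$. For a projection $\Pi$ of rank $\delta p$, taking $G=\Lambda(I-\Pi)$ gives
$$
\frac{c\Lambda^2}p\sum_i(\Pi_{ii}-\delta)^2+\frac1p\sum_{i\ne j}f(\Pi_{ij})\ge T+2.\tag{10}
$$

It remains to make the coefficients nonnegative. Set
$$
g(x)=f(x)+Cx^4(1+x)^N,\qquad C=\max_r|f_r|+\frac{c\Lambda^2}{3\delta^2},\qquad N\ge\deg f .
$$
Then $g$ has nonnegative coefficients, $g_4\ge c\Lambda^2/(3\delta^2)$, and $g\ge f$ on $[-1,1]$.

The diagonal entries of $\Pi$ are nonnegative and have mean $\delta$. Apply Jensen's inequality to the powers above four, and for the fourth power use
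$$
x^4\ge\delta^4+4\delta^3(x-\delta)+3\delta^2(x-\delta)^2\qquad(x\ge0).
$$
This gives
$$
\frac1p\sum_ig(\Pi_{ii})\ge g(\delta)+\frac{c\Lambda^2}p\sum_i(\Pi_{ii}-\delta)^2 .
$$
Together with (10), it shows that $e(g)\ge g(\delta)+T+2$.

Finally, the points $-x/\Lambda$ with $x\in\mathcal C$ lie in $(-1,0)$, so $g-f$ tends to zero at each of them as $N\to\infty$. For large $N$ we therefore have
$$
e_M(g)\le g(\delta)+T+1<e(g),
$$
which proves part 2. ∎

## C FUTURE WORK

Our ratios $\delta$ are close to one, and we have not determined the full set of ratios for which Theorem 2 holds. The construction also needs asymmetric priors. For an even potential with nonnegative coefficients, Jensen's inequality and Lemma 6 give $e(g)=g(\delta)$, so the symmetric case would require a different argument. We also leave open the analogous questions for squared error, for $\ell_1$ row constraints and for iterated design.
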